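# The asymptotic minimax risk of registering Sobolev images under a compact Lie group

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $J$ copies of an unknown image on a compact connected $d$-dimensional manifold without boundary. Each copy is shifted by an element of a compact connected Lie group of isometries of positive dimension and corrupted by Gaussian white noise of level $\epsilon\to0$. The loss of a registration is the matching criterion of Bigot, Loubes and Vimond, evaluated on the noiseless images. Put $J_\epsilon=\epsilon^{-d/s}(\log 1/\epsilon)^{-1-d/(2s)}$. For $2\le J=o(J_\epsilon)$, we show that the minimax risk over a Sobolev ellipsoid of smoothness $s>0$ is equivalent to an explicit constant times
$$\Big(1-\frac1J\Big)\Big(\frac{\epsilon^4}{J}\log\frac J{\epsilon^4}\Big)^{2s/(4s+d)}.$$
A randomized estimator attains the constant without knowing the ellipsoid. In the same range of $J$, the M-estimator with a deterministic, polynomially bounded cut-off of the Laplace spectrum loses at least an explicit factor $\kappa>1$. With the best cut-off it loses exactly $\kappa$ when $J\to\infty$. For $J$ of order $J_\epsilon$ or larger, we obtain the order of the risk, $\epsilon^2\log(1/\epsilon)$, but not its constant.

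**Keywords** Image registration · Lie group · Minimax lower bound · Exact constant · Adaptive estimation · White noise model

**Mathematics Subject Classification** Primary 62C20 · Secondary 62G20, 62H35

## 1 Introduction

Images of one object must usually be brought into a common position before they can be compared or averaged. Without a reference image, each noisy image has to be aligned with the other noisy images, and their common shape is an infinite-dimensional nuisance parameter. Semiparametric estimators of the shifts were obtained for curves in [13], and for compact Lie groups by Bigot, Loubes and Vimond [3].

In their model, a group $G$ acts on a space $\mathcal X$, and on functions by $(gf)(x)=f(g^{-1}x)$. One observes
$$dY_j(x)=f_j(x)\,dx+\epsilon\,dW_j(x),\qquad f_j=h_jf,\quad j=1,\dots,J, \tag{1.1}$$
where the $W_j$ are independent standard white noises. The template $f$ and the shifts $h_j\in G$ are unknown. The method of [3] minimizes an empirical, frequency-truncated version of
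$$M(g)=\frac1J\sum_{j=1}^J\Big\|g_j^{-1}f_j-\frac1J\sum_{i=1}^Jg_i^{-1}f_i\Big\|^2_{\mathbb L^2},\qquad g\in G^J. \tag{1.2}$$
Suppose that $\mathcal X=G$, that $J$ is fixed, and that $f$ is a fixed smooth template satisfying two identifiability conditions. Then the minimizer is asymptotically normal at rate $\epsilon$, so that $M(\hat h)=O_P(\epsilon^2)$. On tori it is also shown to be efficient.

These results are pointwise in $f$. We ask how well images can be registered uniformly over a smoothness class. The shifts themselves cannot be estimated uniformly, because such a class contains symmetric images. The criterion (1.2), however, is meaningful for every template: it is the variance left among the images after registration. We therefore use it as the loss.

Our main result is the exact asymptotic minimax risk over Sobolev ellipsoids, for $2\le J=o(J_\epsilon)$ and for every faithful isometric action of the kind described in Sect. 2. This includes the shift model on $G$ and the spherical model of [3]. The rate $\epsilon^2$ turns out to be unattainable uniformly, by a power of $\epsilon$ when $J$ is fixed. With a suitable cut-off, the estimator of [3] has the optimal rate, and we bound from both sides the factor by which it can be improved.

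Earlier optimality results for shifts are mostly local or assume a nondegenerate template. See [9] for second-order efficiency, [6] for irregular symmetric signals, and [2] for growing $J$ with a first Fourier coefficient bounded away from zero. Cramér–Rao and Ziv–Zakai bounds in [1] indicate a threshold that depends on the number of images. The closest nonparametric result is that of Collier [8]. He tests whether two curves agree up to a shift at squared separation $(\epsilon^4\log 1/\epsilon)^{2s/(4s+1)}$, and proves optimality up to the logarithm.

In multi-reference alignment, [11] gives rates for estimating the template. The paper [18] gives the sharp threshold for matching a known template, and notes the order of the noise at which matching two noisy copies fails. Sharp results on recovering shifts in finite groups appear in [7, 20, 21]. We know of no earlier exact minimax constant for registration over a whole Sobolev ellipsoid, even for two curves.

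Several ingredients are borrowed. Our weights and least favourable variances are those of minimax signal detection [12, 14]. The lower bound involves a computation of random energy type [10], and deduces non-recovery from a small relative entropy as in [17]. The maximum over dyadic cut-offs used for adaptation follows [19].

Section 2 describes the model, and Sect. 3 gives the minimax risk. The efficiency of M-estimators is studied in Sect. 4. Section 5 constructs the adaptive estimator. All proofs are in the Appendix.

## 2 A shift model on manifolds

### 2.1 The group action and the Fourier decomposition

Let $\mathcal X$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge1$, and let $dx$ be a constant multiple of its volume. Let $G$ be a compact connected Lie group of dimension $p\ge1$, with identity $e$, acting smoothly and faithfully by isometries. All functions are real valued.

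Let $(\phi_k)$ be an orthonormal eigenbasis of the nonnegative Laplacian $\Delta$, with eigenvalues $\omega_k^2$. We call $\omega_k$ a frequency and write $E_K$ for the span of the $\phi_k$ with $\omega_k\le K$. Weyl's law gives
$$N(K):=\dim E_K\sim c_{\mathcal X}K^d .$$
If $\mathcal X=G$ with a bi-invariant metric, then $E_K$ corresponds to the irreducible representations with Casimir eigenvalue at most $K^2$.

A *weight* is a function $w$ of the frequency with values in $[0,1]$. We identify it with the operator $\phi_k\mapsto w(\omega_k)\phi_k$, which commutes with $G$. We write $\langle x,y\rangle_w=\langle x,wy\rangle$ and $|w|^2=\operatorname{Tr}w^2$. The indicator of $[0,K]$ is denoted by $1_K$.

### 2.2 Regularity of the common shape and the risk

For $s,A>0$, let
$$\mathcal F(s,A)=\Big\{f:\ \sum_k(1+\omega_k)^{2s}\langle f,\phi_k\rangle^2\le A\Big\},\qquad \mathcal A_0=\{g\in G^J:g_1=e\},$$
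and define
$$\mathcal R(\hat h)=\sup_{f\in\mathcal F(s,A),\,h\in\mathcal A_0}\mathbb E\,M(\hat h),\qquad \mathcal R=\inf_{\hat h}\mathcal R(\hat h).$$
Estimators may be randomized and may use $\epsilon$, which the data determine almost surely. Since the ellipsoid is invariant, letting $h$ range over $G^J$ gives the same risks.

When $\mathcal X=G$, the risks are also unchanged if $f$ is required to be smooth, regular and not shift-invariant in the sense of [3]. Indeed, the expected loss is continuous in $f$. Moreover, the functions of $E_K$ whose Fourier matrices up to frequency $K$ are all invertible have these properties for large $K$, and together they are dense in the ellipsoid.

From now on we divide the data by $\epsilon$ and write
$$Y_j=X_j+W_j,\qquad X_j=h_j\theta,\qquad\theta=f/\epsilon.$$
Let $M_w(g)$ be (1.2) with $X_j$ in place of $f_j$ and with the seminorm $\|\cdot\|_w$. Thus $M=\epsilon^2M_1$ and $M_w\le\|\theta\|_w^2$. Expanding the square gives
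$$M_w(g)=\Big(1-\frac1J\Big)\Big\{\|\theta\|_w^2-\binom J2^{-1}\sum_{i<j}\langle g_i^{-1}X_i,g_j^{-1}X_j\rangle_w\Big\}. \tag{2.1}$$

## 3 The minimax risk of registration

### 3.1 The main result

All limits are taken as $\epsilon\to0$, with $s,A$ fixed and $J=J(\epsilon)$. Put $\Lambda=\log(J/\epsilon^4)$ and
$$\psi=\frac{4s+d}{d}\,A^{\frac d{4s+d}}\left(\frac{2\,p\,d^2c_{\mathcal X}}{(2s+d)(4s+d)^2}\cdot\frac{\epsilon^4\Lambda}{J}\right)^{\frac{2s}{4s+d}}.$$

**Assumption 3.1** $2\le J=o(J_\epsilon)$, where $J_\epsilon=\epsilon^{-d/s}(\log1/\epsilon)^{-1-d/(2s)}$.

In particular, $J$ may be fixed.

**Theorem 3.1** *Under Assumption 3.1,*
$$\mathcal R\sim(1-1/J)\,\psi .$$

To explain the constant, define $K_*$ by $\psi=(1+4s/d)AK_*^{-2s}$, and set
$$w_*(\omega)=\big(1-(\omega/K_*)^{2s}\big)_+,\qquad V=2|w_*|\sqrt{\frac{p\log K_*}J},\qquad B=\frac{A}{\epsilon^2K_*^{2s}},\qquad L=\frac\psi{\epsilon^2}.$$
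Here $V$ measures the largest correlation that can be produced by aligning pure noise, and $B$ bounds the bias $\|\theta\|^2_{1-w_*}$. Let $I=8s^2/\{(2s+d)(4s+d)\}$. Weyl's law and $\log K_*\sim\Lambda/(4s+d)$ give
$$|w_*|^2\sim I\,N(K_*),\qquad \operatorname{Tr}w_*(1-w_*)\sim\frac d{4s}|w_*|^2,\qquad V\sim\frac{4s}dB,\qquad L\sim V+B. \tag{3.1}$$
Under Assumption 3.1 we also have
$$\Lambda\asymp\log(1/\epsilon),\qquad L\asymp\sqrt{N(K_*)\Lambda/J},\qquad \Lambda=o(L),\qquad J\Lambda=o(N(K_*)). \tag{3.2}$$

The lower bound comes from the next proposition. It says that, up to a critical signal strength, shifted copies of one Gaussian template resemble independent images.

**Proposition 3.1** *Let $K\to\infty$, $H=p\log K$, $J\ge2$ and $JH=o(K^d)$. Let $w$ be either $1_K$ or $(1-(\omega/K)^{2s})_+$. Fix $t\in(0,1]$, and put $\tau=2\sqrt{H/J}/|w|$ and $\Sigma=t\tau w$. Draw $\theta\sim N(0,\Sigma)$ and independent Haar distributed shifts. Let $P$ be the law of the data on $E_K^J$, and let $Q$ be the product of its $J$ marginals. Then*
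$$\mathrm{KL}(P\|Q)=o(JH).$$

### 3.2 Abelian groups, non-Abelian groups and spherical images

The group enters $\psi$ only through its dimension, so commutativity plays no role. For example, take $G=\mathrm{SO}(3)$ acting on the unit sphere. Then $p=3$, $d=2$ and $c_{\mathcal X}=1$, and under Assumption 3.1
$$\mathcal R\sim\Big(1-\frac1J\Big)(2s+1)A^{\frac1{2s+1}}\left(\frac{3\,\epsilon^4\log(J/\epsilon^4)}{(s+1)(2s+1)^2J}\right)^{\frac s{2s+1}}.$$

For fixed $J$, the rate $\psi$ lies strictly between $\epsilon^2$ and the rate $\epsilon^{4s/(2s+d)}$ for estimating the template. Images can therefore be aligned much more accurately than they can be denoised.

### 3.3 The case of very many images

In [3], the asymptotic covariance of each estimated shift does not depend on $J$. The worst-case risk, by contrast, decreases as a power of $J$. This gain stops where Assumption 3.1 stops.

**Proposition 3.2** *For every $c>0$, $\mathcal R\asymp\epsilon^2\log(1/\epsilon)$ uniformly over $J\ge cJ_\epsilon$.*

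## 4 Efficiency of the M-estimators

For a weight $w$ with bounded support and data with noise variance $\sigma^2$, define
$$\hat M_w(g)=\frac1J\sum_j\Big\|g_j^{-1}Y_j-\frac1J\sum_ig_i^{-1}Y_i\Big\|_w^2-\Big(1-\frac1J\Big)\sigma^2\operatorname{Tr}w .$$
In this section $\sigma=1$. Let $\hat h_w$ be a minimizer over $\mathcal A_0$, chosen as a measurable function of the coefficients that enter the criterion. For $w=1_K$, this is the estimator of [3] that keeps all frequencies up to $K$. Put
$$\kappa=\left(\frac{(2s+d)(4s+d)}{8s^2}\right)^{\frac{2s}{4s+d}}>1 .$$

**Theorem 4.1** *Suppose that Assumption 3.1 holds.*

*(i) For every fixed $b>0$ and every deterministic cut-off $K\le\epsilon^{-b}$,*
$$\mathcal R(\hat h_{1_K})\ge(\kappa-o(1))\,\mathcal R .$$

*(ii) For a suitable $K\asymp K_*$,*
$$\mathcal R(\hat h_{1_K})\le(\kappa+o(1))\Big(\frac J{J-1}\Big)^{\frac d{4s+d}}\mathcal R .$$
*For the tapered weight $(1-(\omega/K)^{2s})_+$ with a suitable $K\asymp K_*$, the same bound holds with $1$ in place of $\kappa$.*

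When $J\to\infty$, the best such cut-off thus loses exactly the factor $\kappa$, and tapering removes the loss. At $s=d/2$, one has $\kappa=3^{1/3}\approx1.44$. We do not know whether a tapered M-estimator is asymptotically minimax for fixed $J$.

## 5 An adaptive estimator attaining the bound

### 5.1 Construction

By (2.1), the bias $M_{1-w_*}(g)$ can exceed $(1-1/J)B$ when wrongly aligned images are negatively correlated. This matters for bounded $J$. Step 3 below deals with it by using the fact that the average correlation within any family of vectors is nonnegative.

Independent copies of the data with noise variances $\sigma_a^2$ can be simulated whenever $\sum_a\sigma_a^{-2}=1$. Indeed, their precision-weighted mean is sufficient and is distributed as $Y$. For small $\epsilon$, we generate:

- one *validation copy*, of variance $\Lambda^{1/8}$;
- $\lfloor\Lambda^2\rfloor$ *auxiliary copies*, of variance $\Lambda^3$;
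- one *main copy*, of variance $1+o(1)$, which is used unless another copy is named.

Put $\eta=\Lambda^{-1/4}$, $\gamma=\exp(-\Lambda^{1/4})$ and $\mathcal K=\{2^k:k\ge1,\ 2^k\le e^\Lambda\}$. All choices below are made measurably.

**Step 1: a preliminary set.** Let $\pi_K=C_0(\sqrt{N(K)\Lambda/J}+\Lambda)$, with $C_0$ as in Lemma A.3. Define
$$\mathcal C=\big\{g\in\mathcal A_0:\ \hat M_{1_K}(g)\le\min\hat M_{1_K}+2\pi_K\ \text{ for all }K\in\mathcal K\big\}.$$
If this set is empty, take $\mathcal C=\mathcal A_0$.

**Step 2: a list of candidates.** For each pair $(s,A)$ with both coordinates in $\Lambda^{-2}\mathbb Z\cap[1/\log\Lambda,\log\Lambda]$, compute $K_*$, $w_*$ and $L$. Add a minimizer of $\hat M_{w_*}$ over $\mathcal C$ to a list $\mathcal L$. If $J\le\log\Lambda$, also carry out Step 3 for this pair.

**Step 3: further candidates.** Put $\bar K=\Lambda K_*$, $v=(1-w_*)1_{\bar K}$ and $r=1/(\Lambda\bar K)$. Partition $G$ into the Voronoi cells of a maximal $r/2$-separated set. These cells have diameter at most $r$, and a ball of radius $t\ge r$ meets at most $C(t/r)^p$ of them. Form a set $\mathcal S_0$ by choosing one point of $\{g\in\mathcal C:\hat M_{w_*}(g)\le\eta L\}$ in each product of cells that this set meets.

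We grow a tree. Each node consists of a set $\mathcal S\subset\mathcal S_0$ and a collection of *frozen* pairs $i<j$. The root is $\mathcal S_0$, with no frozen pair, and children inherit the frozen pairs of their parent. At a nonempty node, let $\mu$ be uniform on $\mathcal S$ and write $g_{ij}=g_ig_j^{-1}$.

- *Splitting.* If $\mu(g_{ij}\in c)>\gamma$ for some unfrozen pair and some cell $c$, take the first such choice in a fixed order. One child is $\{g\in\mathcal S:g_{ij}\in c\}$, with this pair frozen. The other child is the rest of $\mathcal S$.
- *Pruning.* Otherwise, form the operators $T_{ij}=\int g_{ij}\,d\mu(g)$. Using the first auxiliary copy not used by an ancestor, compute
$$\hat\Phi(g)=\sum_{i<j\text{ unfrozen}}\big\{\langle g_{ij}Y_j,T_{ij}Y_j\rangle_v-\Lambda^3\operatorname{Tr}(v\,g_{ij}^{-1}T_{ij})\big\}.$$
The only child is $\{g\in\mathcal S:\hat\Phi(g)<-2\eta L\}$.

A branch stops when its set is empty or it has used all the auxiliary copies. At each nonempty node, add $\lceil\Lambda\rceil$ independent draws from $\mu$ to $\mathcal L$.

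**Step 4: selection.** Using the validation copy, let $\tilde h$ minimize over $\mathcal L$ the score
$$\Upsilon(g)=\max_{K\in\mathcal K}\{\hat M_{1_K}(g)-\pi'_K\},\qquad\pi_K'=2\Lambda^{3/8}\sqrt{N(K)/J}+2\Lambda^{3/4}.$$

### 5.2 The risk of the estimator

**Theorem 5.1** *The estimator $\tilde h$ does not depend on $(s,A)$. For all $s,A>0$, under Assumption 3.1,*
$$\mathcal R(\tilde h)\le(1+o(1))(1-1/J)\,\psi .$$

The construction shows that the bound is attainable and that adaptation has no first-order cost. We make no claim about its computational efficiency.

## Appendix

### A.1 Standard facts

Give $G$ a bi-invariant Riemannian distance $\rho$. Scale it so that an element $\xi$ of the Lie algebra generates a vector field on $\mathcal X$ of length at most $|\xi|$. Then $\xi$ acts on $E_K$ as a skew-symmetric operator of norm at most $K|\xi|$, and $\|g-g'\|\le K\rho(g,g')$ on $E_K$. Small balls of radius $r$ have Haar measure of order $r^p$. On $G^J$ we use the maximum distance.

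If $F(g)=\sum_{i<j}\operatorname{Tr}(T_{ij}g_ig_j^{-1})$ for operators $T_{ij}$ on $E_K$, then
$$|F(g)-F(g')|\le2K\rho(g,g')\sup_{G^J}|F|. \tag{A.1}$$
Indeed, along the curve $t\mapsto(\exp(t\xi_j)g_j)_j$, the function $F$ is a trigonometric sum with frequencies at most $2K\max_j|\xi_j|$. Bernstein's inequality [4, Chap. 11] bounds its derivative by this number times its supremum.

Let $Z=\frac12\langle\zeta,T\zeta\rangle$, with $\zeta$ standard Gaussian, $T$ symmetric, $\operatorname{Var}Z\le\nu$ and $\|T\|\le c$. By [5, Chap. 2], for $c|t|<1$ and $z>0$,
$$\log\mathbb Ee^{t(Z-\mathbb EZ)}\le\frac{t^2\nu}{2(1-c|t|)},\qquad\mathbb P\big(|Z-\mathbb EZ|>\sqrt{2\nu z}+cz\big)\le2e^{-z}. \tag{A.2}$$
The expected maximum of $n$ such deviations is at most $\sqrt{2\nu\log 2n}+c\log2n$.

We mostly apply this to
$$Z_S(g)=\sum_{(i,j)\in S}\langle g_i^{-1}Y_i,Dg_j^{-1}Y_j\rangle,$$
where $S$ is a set of pairs $i<j$ and $D$ is a nonnegative multiple of a weight. We omit $S$ when it contains all pairs. If $(Y_1,\dots,Y_J)$ is centered Gaussian with covariance at most $\sigma^2\mathrm{Id}$, we can take
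$$\nu=\sigma^4|S|\,|D|^2,\qquad c=\sigma^2J\|D\|. \tag{A.3}$$

Finally, we use the entropy inequality [5, Chap. 4]
$$\mathbb E_PU\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^U. \tag{A.4}$$

### A.2 Three lemmas

Put $R_K=(\log K)/K$.

**Lemma A.1**

*(i) For $K\ge1$ and $g\in G$,*
$$0\le\operatorname{Tr}(ge^{-\Delta/K^2})\le \frac{CK^d}{1+K\rho(g,e)}.$$

*(ii) Let $u$ be a fixed bounded, piecewise continuous function with compact support. As $K\to\infty$, $\operatorname{Tr}\{g\,u(\sqrt\Delta/K)\}=o(K^d)$ uniformly over $\rho(g,e)\ge R_K$.*

*(iii) For fixed $0\le a<b$, there are unit vectors $\chi$ with frequencies in $(aK,bK]$ such that $\langle\chi,g\chi\rangle=o(1)$ uniformly over $\rho(g,e)\ge R_K$.*

*Proof* By [16], $\mathcal X$ embeds smoothly and equivariantly in a Euclidean space on which $G$ acts orthogonally. Let $\mathcal T$ be the closure of the set of matrices $(g-\mathrm{Id})/\rho(g,e)$, $g\ne e$. It is compact, and the added points are generators of unit vectors $\xi$ of the Lie algebra.

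For $T\in\mathcal T$, the map $x\mapsto Tx$ on $\mathcal X$ never vanishes together with its differential. Otherwise $g$, or every $\exp(t\xi)$, would fix a point and its tangent space. An isometry of a connected manifold with this property is the identity, which contradicts faithfulness.

Hence $\mathcal T\times\mathcal X$ is covered by finitely many products of a neighbourhood and a coordinate cube, on each of which either $|Tx|$ or one partial derivative of one component of $Tx$ is bounded away from zero. By Fubini's theorem, $\operatorname{vol}\{x:|Tx|\le t\}\le Ct$. It follows that
$$\operatorname{vol}\{x:\operatorname{dist}(gx,x)\le t\}\le Ct/\rho(g,e).$$
The heat kernel at time $K^{-2}\le1$ lies between $0$ and $CK^d\exp\{-K^2\operatorname{dist}(x,y)^2/C\}$ [15]. Integrating it along $y=g^{-1}x$ proves (i).

By (i), assertion (ii) holds for linear combinations of the functions $e^{-nx^2}$, $n\ge1$. These combinations are dense in $\mathbb L^1(\mathbb R_+,x^{d-1}dx)$, by Weierstrass's theorem in the variable $e^{-x^2}$. For such a combination $\tilde u$, Weyl's law gives
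$$K^{-d}\sum_k|u-\tilde u|(\omega_k/K)\to d\,c_{\mathcal X}\int|u-\tilde u|\,x^{d-1}dx.$$
This proves (ii).

For (iii), let $\zeta$ be standard Gaussian in the given band. By (A.1) and (A.2) on a $1/(4bK)$-net, $\langle\zeta,g\zeta\rangle$ is uniformly within $O_P(\sqrt{K^d\log K})$ of its mean. The mean is controlled by (ii), and $\|\zeta\|^2\asymp K^d$ with probability tending to one. Normalize a suitable realization. □

**Lemma A.2** *Let $K\to\infty$ and $H=p\log K$. Then $G^J$ has a partition into $e^{o(JH)}$ Borel sets $\Omega_\alpha$, each associated with a set $S_\alpha$ of pairs. With $y_\alpha=|S_\alpha|/\binom J2$, the following hold uniformly in $J\ge2$.*

*(a) If $g\in\Omega_\alpha$, only $o(J^2)$ pairs outside $S_\alpha$ satisfy $\rho(g_i,g_j)\le R_K$.*

*(b) The Haar measure of $\Omega_\alpha$ is at most $\exp\{-(J-1)Hy_\alpha+o(JH)\}$. For $r\le R_K$, the set $\Omega_\alpha\cap\mathcal A_0$ has an $r$-net whose cardinality is at most $r^{-p(J-1)}$ times this bound.*

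*(c) Let $Y$ be centered Gaussian with covariance at most $2\,\mathrm{Id}$. Let $D$ be supported on frequencies $O(K)$, with $JH\|D\|^2=O(|D|^2)$. Then*
$$\mathbb E\max_\alpha\sup_{g\in\Omega_\alpha}|Z_{S_\alpha}(g)-\mathbb EZ_{S_\alpha}(g)|=o\big(J|D|\sqrt{JH}\big).$$

*Proof* Write $R=R_K$ and $m=\lceil\log K\rceil$. Call an index $i$ heavy if $\rho(g_i,g_j)\le R$ for more than $J/m$ indices $j$, counting $j=i$. A family of heavy points at mutual distances greater than $2R$ has fewer than $m$ members. So $m$ balls of radius $2R$ cover all heavy points.

Join two heavy indices when their points are within $4R$, and call the connected components clusters. There are at most $m$ clusters. A shortest path has at most two vertices in each covering ball, so each cluster has diameter at most $8mR$.

Let $\alpha$ be the family of clusters, which takes at most $(m+1)^J$ values. Let $\Omega_\alpha$ be the set of $g$ producing $\alpha$, and let $S_\alpha$ consist of the pairs within a cluster. A pair outside $S_\alpha$ at distance at most $R$ contains an index that is not heavy. There are at most $J^2/m$ such pairs, which proves (a).

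Choose a root in each cluster, taking the index $1$ in the cluster that contains it, if any. Let $n$ be the number of clustered indices that are not roots. Then $|S_\alpha|\le Jn/2$, that is, $n\ge(J-1)y_\alpha$. Each of these $n$ coordinates lies in a ball of radius $8mR$ around its root. Such a ball has measure $e^{-H+O(\log H)}$, and has an $r$-net of size $r^{-p}e^{-H+O(\log H)}$. This proves (b).

The variable $Z_{S_\alpha}(g)$ ignores unclustered coordinates. It is also unchanged when all coordinates of a cluster are multiplied on the right by one element. To prove (c), we may therefore take all coordinates within $8mR$ of $e$.

This region has a $1/(K\log K)$-net of size $e^{o(JH)}$. By (A.2) and (A.3), the expected maximum deviation over this net and over $\alpha$ is $o(J|D|\sqrt{JH})$. The same argument on a net of all of $G^J$, together with (A.1), bounds the expected global supremum by $O(J|D|\sqrt{JH})$. By (A.1) again, the discretization error is $O(1/\log K)$ times that supremum. □

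For data with noise variance $\sigma^2$, expanding the criterion gives
$$\hat M_w(g)=M_w(g)+\sigma\ell(g)+\Theta_w-\frac{2\sigma^2}{J^2}Z(g). \tag{A.5}$$
Here $Z$ is formed from the noises $W_j$ with $D=w$, and
$$\ell(g)=\frac2J\sum_j\Big\langle g_j^{-1}X_j-\frac1J\sum_ig_i^{-1}X_i,\ g_j^{-1}W_j\Big\rangle_w,\qquad\Theta_w=\sigma^2\frac{J-1}{J^2}\sum_j\big(\|W_j\|_w^2-\operatorname{Tr}w\big).$$
The variable $\ell(g)$ is centered Gaussian with variance at most $4M_w(g)/J$.

**Lemma A.3** *Let $1\le\sigma\le2$, and let $w$ be supported in $[0,K]$, with $K\ge2$.*

*(i) There are constants $C_0,x_0$, depending only on $\mathcal X$ and the action, with the following property. If $x\ge x_0$ and $K,\|\theta\|\le e^x$, then with probability at least $1-e^{-2x}$, for all $g$,*
$$|\ell(g)|\le C_0\sqrt{x(M_w(g)+1)},$$
$$|\hat M_w(g)-\Theta_w-M_w(g)|\le\tfrac12M_w(g)+C_0\big(|w|\sqrt{x/J}+x\big).$$

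*(ii) Suppose that Assumption 3.1 holds and $K\asymp K_*$. Then $\hat M_w(h)=O_P(L/\sqrt\Lambda)$. Moreover, with probability tending to one, every $g$ with $\hat M_w(g)\le2\eta L$ satisfies*
$$M_w(g)\le(1-1/J)\,2|w|\sqrt{(p\log K_*)/J}+o(L).$$
*Both assertions are uniform in $f\in\mathcal F(s,A)$ and $h$.*

*Proof* (i) Take an $e^{-bx}$-net of $G^J$, where $b$ is a large constant. It has at most $e^{CJx}$ points. Apply the Gaussian tail bound and (A.2) with $z=C'Jx$. Outside an event of probability $e^{-3x}$, all points of the net satisfy
$$|\ell|\le C\sqrt{xM_w},\qquad J^{-2}|Z|\le C\big(|w|\sqrt{x/J}+x\big).$$
The second bound extends to $G^J$ by (A.1).

The functions $\sqrt{M_w}$ and $\ell$ have Lipschitz constants at most $K\|\theta\|$ and $CK\|\theta\|J^{-1}\sum_j\|1_KW_j\|$. By Markov's inequality, both are at most $e^{(d+6)x}$ outside an event of probability $e^{-3x}$. Thus the first bound also extends, if $b>d+6$. Now use (A.5).

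(ii) Both $\Theta_w$ and $J^{-2}Z(h)$ are centered with variance $O(|w|^2/J)=O(L^2/\Lambda)$. Since $M_w(h)=\ell(h)=0$, this gives the first assertion.

The function $Z$ depends only on the products $g_ig_j^{-1}$, so it suffices to bound it on $\mathcal A_0$. Put $H=p\log K_*$. A $1/(K\log K)$-net of $\mathcal A_0$ has log-cardinality $(1+o(1))(J-1)H$. By (A.1)–(A.3), with probability tending to one,
$$\sup|Z|\le(1+o(1))\big\{(J-1)|w|\sqrt{JH}+J^2H\big\}.$$
Insert this in (A.5), together with the bound on $\ell$ for $x=\Lambda$, and use $\Lambda=o(L)$. □

### A.3 Proofs of the main results

**Proof of Proposition 3.1** Put $a^2=\operatorname{Tr}\Sigma^2\le4H/J$ and $\varphi=\frac12\binom J2a^2$, so that $\varphi\le(J-1)H$. Note that $J\tau\asymp\sqrt{JH/K^d}\to0$.

Let $P_g$ be the law of the data given that the shifts equal $g$. Under $P_g$, the vector $(g_j^{-1}Y_j)_j$ has covariance $\mathrm{Id}+\mathbf 1\mathbf 1^T\otimes\Sigma$. Its inverse is $\mathrm{Id}-\mathbf 1\mathbf 1^T\otimes D$, where $D=\Sigma(\mathrm{Id}+J\Sigma)^{-1}$. Each marginal is $N(0,\mathrm{Id}+\Sigma)$. Hence
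$$\log(dP_g/dQ)=Z(g)+Z_0,$$
where $Z_0$ is a sum of functions of single images and does not depend on $g$. Writing $\lambda_k$ for the eigenvalues of $\Sigma$,
$$\mathbb EZ_0=\frac12\sum_k\Big\{J\log(1+\lambda_k)-\log(1+J\lambda_k)-\frac{J(J-1)\lambda_k^2}{1+J\lambda_k}\Big\}=-(1+O(J\tau))\varphi .$$
Both $P$ and $Q$ are invariant under separate shifts of the images. We may therefore compute expectations with all true shifts equal to $e$, and
$$\mathrm{KL}(P\|Q)=\mathbb E\log\int_{G^J}e^{Z(g)}dg-\varphi+o(JH). \tag{A.6}$$

Under this law, $Y$ is centered Gaussian with covariance at most $(1+J\tau)\mathrm{Id}$. The term $(i,j)$ of $Z(g)$ has mean $\operatorname{Tr}(g_ig_j^{-1}D\Sigma)$, which is at most $a^2$ in absolute value. The trace norm of $D\Sigma-\Sigma^2$ is at most $J\tau a^2$. So by Lemma A.1(ii), this mean is $o(a^2)$ when $\rho(g_i,g_j)>R_K$.

Let $g\in\Omega_\alpha$. Then $\mathbb EZ_{S_\alpha}(g)\le2y_\alpha\varphi$, and Lemma A.2(a) gives $\mathbb EZ_{S_\alpha^c}(g)=o(JH)$. By (A.2) and (A.3),
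$$\log\mathbb E\exp Z_{S_\alpha^c}(g)\le(1-y_\alpha)\varphi+o(JH).$$
Lemma A.2(c) allows us to replace $Z_{S_\alpha}$ by its mean in (A.6), at a cost $o(JH)$. We then apply Jensen's inequality and Lemma A.2(b):
$$\mathbb E\log\int e^{Z(g)}dg\le\max_\alpha\big\{2y_\alpha\varphi+(1-y_\alpha)\varphi-(J-1)Hy_\alpha\big\}+o(JH)\le\varphi+o(JH).$$
Together with (A.6), this proves the proposition. □

**Proof of Theorem 3.1** The upper bound is Theorem 5.1. For the lower bound, fix $\delta\in(0,1)$. Use the prior of Proposition 3.1 with $K=K_*$, $w=w_*$ and $t=1-\delta$, and write $N=N(K_*)$. Frequencies above $K_*$ carry only noise and can be treated as randomization.

Since $\tau|w_*|^2=V$, relation (3.1) gives $\mathbb E\|\theta\|^2\sim(1-\delta)L$. It also shows that the squared Sobolev norm of $f=\epsilon\theta$ has mean $(1-\delta+o(1))A$, and its variance is $O(1/N)$. Thus $f\in\mathcal F(s,A)$ with probability tending to one. Since $M_1\le\|\theta\|^2$ and $\mathbb E\|\theta\|^4=O(L^2)$, the complementary event contributes $o(L)$ to the Bayes risk.

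By (2.1), it now suffices to show that every estimator satisfies
$$\mathbb E\sum_{i<j}\langle\hat h_i^{-1}X_i,\hat h_j^{-1}X_j\rangle\le o(J^2L), \tag{A.7}$$
and then to let $\delta\to0$.

Introduce further observations $Y_j'=\sqrt\delta X_j+W_j'$ in $E_{K_*}$, with independent standard noises, which the estimator does not see. Let $P'$ be the joint law of the pairs $(Y_j,Y_j')$, and let $Q'$ be the product of their $J$ marginal laws. A rotation turns each pair into one observation of $\sqrt{1+\delta}\,X_j$ and one independent pure noise. Proposition 3.1 with $t=1-\delta^2$ therefore gives $\mathrm{KL}(P'\|Q')=o(JH)$.

Put
$$m_j=\Sigma(\mathrm{Id}+\Sigma)^{-1}Y_j,\qquad\xi_j=Y_j'-\sqrt\delta\,m_j,\qquad U=\sum_{i<j}\langle\hat h_i^{-1}\xi_i,\hat h_j^{-1}\xi_j\rangle .$$
Under $Q'$, the $\xi_j$ are independent centered Gaussian vectors with covariance at most $2\,\mathrm{Id}$, and they are independent of $\hat h$. By (A.2) and (A.3),
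$$\log\mathbb E_{Q'}e^{\lambda U}\le2\lambda^2J^2N\qquad\text{for }0<\lambda\le1/(4J).$$
Take $\lambda=cL/N$ with $c>0$ fixed, which is allowed for small $\epsilon$ by (3.2). Since $HN\asymp JL^2$, inequality (A.4) yields
$$\mathbb E_{P'}U\le2cJ^2L+o(J^2L).$$
As $c$ is arbitrary, $\mathbb E_{P'}U\le o(J^2L)$.

Under $P'$, we have $\xi_j=\sqrt\delta(X_j-m_j)+W_j'$, where the $W'_j$ are independent of $(X,Y,\hat h)$. Also $\mathbb E\|m_j\|^2\le\operatorname{Tr}\Sigma^2=o(L)$. By the Cauchy–Schwarz inequality, $\mathbb E_{P'}U/\delta$ differs from the left side of (A.7) by $o(J^2L)$. This proves (A.7). □

**Proof of Proposition 3.2** Put $\Lambda_0=\log(1/\epsilon)$ and $K=(\epsilon^2\Lambda_0)^{-1/(2s)}$. Then $N(K)/J=O(\Lambda_0)$, and the energy of $\theta$ above frequency $K$ is at most $A\Lambda_0$. Lemma A.3(i) with $x=(2+1/s)\Lambda_0$ gives $M_1(\hat h_{1_K})\le C\Lambda_0$ with probability at least $1-\epsilon^4$. Since always $M_1\le A\epsilon^{-2}$, the upper bound follows.

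For the lower bound, take Haar distributed shifts and $\theta=\sqrt{a\Lambda_0}\,\chi$, with $\chi$ given by Lemma A.1(iii) in the band $(0,K]$. For small $a>0$, we have $\epsilon\theta\in\mathcal F(s,A)$.

Fix $i<j$ and consider the event $\rho(\hat h_i^{-1}h_i,\hat h_j^{-1}h_j)\le R_K$. If $Y_j$ is replaced by pure noise, this event has probability at most $CR_K^p$. The relative entropy of the true joint law with respect to the modified one is $a\Lambda_0/2$. By data processing, the true probability of the event is at most
$$\frac{a\Lambda_0/2+\log2}{\log\{1/(CR_K^p)\}},$$
which is below $1/2$ for small $a$. Now (2.1) gives $\mathbb EM_1(\hat h)\ge(1/4-o(1))a\Lambda_0$. □

**Proof of Theorem 4.1** We use the identity
$$\min_{c>0}\Big\{\frac{4s}d\,xc^{d/2}+yc^{-2s}\Big\}=\Big(1+\frac{4s}d\Big)x^{\frac{4s}{4s+d}}y^{\frac d{4s+d}},\qquad x,y>0. \tag{A.8}$$

*Upper bounds.* Let $K=cK_*$ with $c\asymp1$, and let $w$ be either of the two weights. Lemma A.3(i) gives $M_1(\hat h_w)\le CL$ outside an event of probability $e^{-2\Lambda}$, whose contribution to the risk is negligible. Since $\hat M_w(\hat h_w)\le\hat M_w(h)$, Lemma A.3(ii) then gives
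$$\mathbb EM_1(\hat h_w)\le(1-1/J)\,\frac{|w|}{|w_*|}V+c^{-2s}B+o(L).$$
The ratio $|w|/|w_*|$ is equivalent to $I^{-1/2}c^{d/2}$ for the cut-off, and to $c^{d/2}$ for the taper. Part (ii) follows from (3.1), from (A.8) with $y=J/(J-1)$, and from Theorem 3.1.

*Choice of templates for (i).* Passing to subsequences, assume that $K/K_*\to c\in[0,\infty]$. Put $H=p\log K_*$. If $c>0$, also put $H'=p\log K\asymp H$ and $V'=2\sqrt{N(K)H'/J}$.

Fix a small $\delta>0$, and then a sufficiently small $t>0$. Let $\theta=\theta_1+\theta_2$, where each term is a multiple of a vector from Lemma A.1(iii), applied at scale $K_*$.

- The term $\theta_1$ has frequencies in $(0,tK_*]$. Its squared norm is $0$ if $c=0$, is $(1-\delta)V'$ if $0<c<\infty$, and is $2\kappa L$ if $c=\infty$.
- If $c<\infty$, the term $\theta_2$ has frequencies in $((c+t)K_*,(c+2t)K_*]$ and squared norm $(1-2\delta)(c+2t)^{-2s}B$. If $c=\infty$, it is zero.

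For small $\epsilon$, we have $\epsilon\theta\in\mathcal F(s,A)$, $\theta_1\in E_K$ and $\theta_2\perp E_K$. We shall prove that
$$\sup_h\mathbb EM_1(\hat h_{1_K})\ge(1-o(1))(1-1/J)\|\theta\|^2. \tag{A.9}$$
This implies (i) on letting $t\to0$ and then $\delta\to0$. Indeed, for $0<c<\infty$ we have $V'\sim I^{-1/2}c^{d/2}V$, and (A.8) applies with $x=I^{-1/2}$ and $y=1$. In the other two cases, $\|\theta\|^2\ge\kappa L$ for small $t$.

If $c=0$, the estimator sees only noise. Taking Haar distributed shifts in (2.1) then proves (A.9). Assume from now on that $c>0$, and take all shifts equal to $e$. Let $\bar Z=Z/\binom J2$, where $Z$ is the noise term in (A.5) for $w=1_K$.

*The maximum of the noise term.* On $E_K^J$, consider
$$F(Y)=\sup_g\Big\|\sum_jg_j^{-1}Y_j\Big\|-\|Y\|.$$
This function is positively homogeneous and $2\sqrt J$-Lipschitz. Take $P,Q,\tau$ from Proposition 3.1 with $\Sigma=\tau1_K$, and write $N=N(K)$. Evaluating at the true shifts gives
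$$\mathbb E_PF\ge\sqrt{J(1+J\tau)(N-1)}-\sqrt{J(1+\tau)N}=(1-o(1))(J-1)\sqrt{H'}.$$
The law $Q$ is that of $\sqrt{1+\tau}\,W$. Gaussian concentration and (A.4) give
$$\mathbb E_PF-\mathbb E_QF\le C\sqrt{J\,\mathrm{KL}(P\|Q)}=o(J\sqrt{H'}),\qquad\operatorname{Var}_QF=O(J).$$
Therefore $F(W)\ge(1-o_P(1))(J-1)\sqrt{H'}$. We also have $2\max Z=F(W)^2+2F(W)\|W\|$ and $\|W\|=(1+o_P(1))\sqrt{JN}$. Hence
$$\max\bar Z\ge(1-o_P(1))V'. \tag{A.10}$$

*The noise term at partly correct alignments.* Use Lemma A.2 at scale $K_*$, and write $y(g)=y_\alpha$ on $\Omega_\alpha$. We claim that, uniformly in $g\in\mathcal A_0$,
$$\bar Z(g)\le V'\{1-\lambda y(g)+o_P(1)\}, \tag{A.11}$$
where $\lambda=1$ if $c<\infty$, and $\lambda>0$ is a constant if $c=\infty$.

By Lemma A.2(b), the set $\Omega_\alpha\cap\mathcal A_0$ has a $1/(K\log K)$-net of log-cardinality at most $(J-1)(H'-y_\alpha H)+o(JH)$. A union bound over these nets, with (A.1)–(A.3), gives
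$$\bar Z(g)\le V'\big\{\sqrt{1-y(g)H/H'}+o_P(1)\big\}.$$
This settles the case $c=\infty$.

If $c<\infty$, then $H'\sim H$, and by Lemma A.2(c) the pairs in $S_\alpha$ contribute $o_P(V')$ to $\bar Z$. We apply the union bound to the remaining pairs only. The variance and the log-cardinality are then both reduced by the factor $1-y_\alpha$, which gives (A.11) with $\lambda=1$.

*Conclusion.* Let $g^0$ maximize $\bar Z$ over $\mathcal A_0$. By (A.10) and (A.11), $y(g^0)=o_P(1)$. By (2.1) and Lemma A.2(a),
$$\Big|\frac{M_{1_K}(g)}{1-1/J}-\|\theta_1\|^2\Big|\le\{y(g)+o(1)\}\|\theta_1\|^2,$$
and the same bound holds for $M_1$ and $\theta$. Lemma A.3(i) gives $\sup|\ell|=o_P(V')$. Thus the inequality $\hat M_{1_K}(\hat h_{1_K})\le\hat M_{1_K}(g^0)$ and (A.5) yield
$$(\lambda V'-\|\theta_1\|^2)\,y(\hat h_{1_K})\le o_P(V').$$
The factor on the left is at least a positive constant times $V'$, because $L=o(V')$ when $c=\infty$. Hence $y(\hat h_{1_K})\to0$ in probability, and (A.9) follows. □

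**Proof of Theorem 5.1** All estimates are uniform in $(f,h)$. Round $s$ down and $A$ up to the grid of Step 2. The ellipsoid grows, while $K_*$, $V$, $B$ and $L$ change by factors $1+o(1)$. We work with this grid point.

*Reduction to a bound in probability.* Apply Lemma A.3(i) with $x=\Lambda$ to each $K\in\mathcal K$. Outside an event of probability $|\mathcal K|e^{-2\Lambda}$, we have $h\in\mathcal C$, and every $g\in\mathcal C$ satisfies $M_{1_K}(g)\le8\pi_K$. Taking $K\asymp K_*$ gives $M_1\le CL$ on $\mathcal C$.

Moreover, $\mathcal L\subset\mathcal C$, and always $M_1\le Ae^\Lambda$. It therefore suffices to prove that $M_1(\tilde h)\le(1-1/J)L+o(L)$ with probability tending to one.

*Size of the list.* Consider any of the trees, so that $J\le\log\Lambda$. On the grid we have $K_*\le e^\Lambda$, and hence $\log|\mathcal S_0|\le CJ\Lambda$. Along a branch there are at most $\binom J2$ freezings and $\Lambda^2$ prunings. Every other step multiplies $|\mathcal S|$ by at most $1-\gamma$. The depth is thus at most $n=CJ\Lambda/\gamma$.

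A node is determined by its depth and by the depths at which freezing occurred. The tree therefore has at most $(n+1)^{J^2}$ nodes. It follows that $|\mathcal L|\le\exp(\Lambda^{1/3})$ for small $\epsilon$.

*Selection.* Condition on $\mathcal L$. For the validation copy and fixed $(g,K)$,
$$\hat M_{1_K}(g)-M_{1_K}(g)=\sigma\ell(g)+\frac{\sigma^2}J(\chi_q^2-q),\qquad q=(J-1)N(K),\quad\sigma^2=\Lambda^{1/8}.$$
Use the Gaussian tail bound and (A.2) with $z=\sqrt\Lambda$. With probability tending to one, for all $g\in\mathcal L$ and $K\in\mathcal K$,
$$|\hat M_{1_K}(g)-M_{1_K}(g)|\le\Lambda^{-1/8}M_{1_K}(g)+\pi_K'.$$
On this event,
$$(1-\Lambda^{-1/8})M_1(g)-\min_{K\in\mathcal K}\{A\epsilon^{-2}K^{-2s}+2\pi'_K\}\le\Upsilon(g)\le(1+\Lambda^{-1/8})M_1(g).$$
By (3.2), the minimum is $o(L)$, as is seen by letting $K/K_*$ tend slowly to infinity. Hence $M_1(\tilde h)\le(1+o(1))\min_{\mathcal L}M_1+o(L)$.

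*A good candidate when $J\to\infty$.* By passing to subsequences, we may assume that either $J\to\infty$ or $J$ is fixed. In both cases Lemma A.3(ii) applies. With probability tending to one, the set $\{g\in\mathcal C:\hat M_{w_*}(g)\le\eta L\}$ contains $h$, and all its points satisfy
$$M_{w_*}(g)\le(1-1/J)V+o(L). \tag{A.12}$$
We work on this event. The candidate of Step 2 then has $M_1\le V+B+o(L)$, which suffices when $J\to\infty$.

*A good candidate when $J$ is fixed.* Now $L\asymp\sqrt{N(K_*)\Lambda}$ exceeds every power of $\Lambda$. Let $g^*\in\mathcal S_0$ be the point in the same product of cells as $h$. Follow the branch of nodes that contain $g^*$. At a pruning node of this branch, put
$$\Phi(g)=\sum_{i<j\text{ unfrozen}}\langle g_{ij}X_j,T_{ij}X_j\rangle_v .$$

We first show that $\hat\Phi$ is close to $\Phi$. For an unfrozen pair and $t\ge1$, the law of $g_{ij}$ under $\mu$ gives mass at most $C\gamma(t\Lambda)^p$ to any ball of radius $t/\bar K$. By Lemma A.1(i), the Hilbert–Schmidt norm on $E_{\bar K}$ satisfies
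$$\|T_{ij}\|_{HS}^2\le C\iint\operatorname{Tr}\big(g_{ij}^{-1}g_{ij}'e^{-\Delta/\bar K^2}\big)d\mu(g)\,d\mu(g')\le C\bar K^d\{\gamma(t\Lambda)^p+t^{-1}\}.$$
With $t=\gamma^{-1/(p+1)}$, this is $o(L^2\Lambda^{-k})$ for every $k$.

The node is determined by $h$, the main copy and earlier auxiliary copies. It is therefore independent of the copy used to prune it. Conditionally, each term of $\hat\Phi(g)-\Phi(g)$ is the sum of a centered Gaussian variable of variance at most $4\Lambda^3\|\theta\|_v^2\le4\Lambda^3L$ and a centered Gaussian quadratic form.

Apply (A.2) with $z=\Lambda^2$, and take a union bound over $\mathcal S_0$ and over the prunings of the branch. With probability tending to one, at all these nodes,
$$\max_{g\in\mathcal S_0}|\hat\Phi(g)-\Phi(g)|\le C\Lambda^5\Big(\sqrt L+\max_{i<j\text{ unfrozen}}\|T_{ij}\|_{HS}+1\Big)\le\eta L. \tag{A.13}$$
If all pairs are frozen, both $\hat\Phi$ and $\Phi$ vanish.

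Next, observe that
$$\int\Phi\,d\mu=\sum_{i<j\text{ unfrozen}}\|T_{ij}X_j\|_v^2\ge0,\qquad\Phi\le J^2L.$$
Consequently $\mu(\Phi\ge-\eta L)\ge\eta/(J^2+1)$. By (A.13), each pruning removes at least this fraction of $\mathcal S$. Since $\log|\mathcal S_0|=O(\Lambda)$, no point survives $\lfloor\Lambda^2\rfloor$ prunings. Splitting loses no point, so $g^*$ is removed at some pruning node. At that node, $\Phi(g^*)\ge-3\eta L$.

Put
$$\Gamma(g)=\sum_{i<j}\langle g_i^{-1}X_i,g_j^{-1}X_j\rangle_v=\sum_{i<j}\langle h_{ij}X_j,g_{ij}X_j\rangle_v .$$
For a frozen pair, every $g$ in this node has $\rho(g_{ij},h_{ij})\le3r$. Its term in $\Gamma(g)$ is at least $(1-3/\Lambda)\|\theta\|_v^2\ge0$. For an unfrozen pair, replacing $h_{ij}$ by $g^*_{ij}$ changes the term by at most $2L/\Lambda$. Therefore
$$\int\Gamma\,d\mu\ge\Phi(g^*)-J^2L/\Lambda\ge-4\eta L .$$
Since $\Gamma\le J^2L$, we get $\mu(\Gamma\ge-5\eta L)\ge\eta/(J^2+5)$. With probability tending to one, one of the $\lceil\Lambda\rceil$ draws at this node satisfies $\Gamma(g)\ge-5\eta L$.

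For this draw, (2.1) gives $M_v(g)\le(1-1/J)B+o(L)$. The energy of $\theta$ above frequency $\bar K$ is at most $\Lambda^{-2s}B$. Adding (A.12), we obtain
$$M_1(g)\le(1-1/J)(V+B)+o(L)=(1-1/J)L+o(L),$$
which completes the proof. □
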